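# THE LONGEST CYCLE GUARANTEED BY THE ARC FLOW FORMULATION ON A UNION OF TWO ASSIGNMENTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Level k of Claus's arc flow formulation of the travelling salesman problem (TSP) uses sets of k arcs as commodities. With subtour elimination for every commodity it is level k of the Sherali–Adams hierarchy. We show that a level k solution on n nodes that is supported on two assignments contains a cycle of at least min(n, 2k+4) nodes. For every k this bound is attained by arbitrarily large planar examples, and semidefinite constraints improve it by only O(√k). We also show, using a recent theorem of Pelleriti and Pokutta, that any linear or semidefinite relaxation that is exact on all midpoints of two assignments has size 2^{Ω(n)}.

## 1. INTRODUCTION

Claus[6] proposed a sequence of linear programs for the TSP. He claimed that at the second level a feasible convex combination of two assignments must be a convex combination of Hamiltonian paths. We determine what each level does guarantee for solutions supported on two assignments.

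- Level k guarantees a cycle of min(n, 2k+4) nodes. For arbitrarily large n it guarantees nothing longer (Theorems 1 and 2).
- For k ≥ 1, even the longest path may have only O(k log n) nodes. For fixed k this is the smallest possible order (Theorem 3).
- Lasserre's semidefinite constraints on the same variables raise the guaranteed cycle length by at most 2⌈√(6k)⌉ (Theorem 4).
- For k ≥ 1, level k guarantees a tour exactly when n ≤ 3k+5 (Theorem 5).

Section 4 asks whether another method could achieve what Claus wanted. It is NP-hard to distinguish a union of two disjoint tours from a union of two disjoint assignments with no path of more than n^ε nodes (Theorem 6). Exactness on midpoints of two assignments requires exponential size of every linear or semidefinite relaxation (Theorem 7, which rests on Pelleriti, Pokutta[13]).

Linear lower bounds on the number of rounds needed to reach the TSP polytope are known for cutting planes (Chvátal, Cook, Hartmann[5]), for matrix cuts (Cook, Dash[7]) and for Sherali–Adams (Cheriyan, Gao, Georgiou, Singla[4]). We know of no earlier result that determines the cycle length forced by a given level.

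Björklund, Husfeldt, Khanna[3] proved that long paths and cycles are hard to find in Hamiltonian digraphs of bounded outdegree. Theorem 6 obtains their n^{1−ε} gap when every indegree and outdegree is exactly two. For that class the exact problem of splitting the arcs into two tours was known to be NP-complete (see [1, Theorem 2.1]). The size bounds of Fiorini et al.[8] and Rothvoss[14] require exactness at every point, and those of [13] require approximation of a family of objectives. Theorem 7 only requires that the infeasible half-integral points be cut off, by however small a margin.

## 2. THE PROBLEM AND FORMULATION

There are n ≥ 2 nodes, and no loops or parallel arcs. Paths and cycles are directed and simple. An *assignment* is a set of arcs with one arc entering and one leaving each node. A *tour* is an assignment consisting of one cycle. We identify arc sets with their incidence vectors. Splitting one node into a source and a sink gives the path form used in [6].

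The *subtour polytope* P consists of the vectors x ≥ 0 satisfying

2.1 Continuity: x(δ⁺(v)) = x(δ⁻(v)) = 1 for every node v;

2.2 Subtour elimination: x(δ⁺(S)) ≥ 1 for every nonempty proper node set S.

Here δ⁺ and δ⁻ denote the leaving and the entering arcs. By 2.1, x(δ⁻(S)) = x(δ⁺(S)).

For k ≥ 0, a *level k solution* gives a number y_I ≥ 0 to each set I of at most k+1 arcs, with y_∅ = 1, subject to

2.3 Flow of commodity I: (y_{I∪{e}})_e ∈ y_I·P whenever |I| ≤ k.

The point x with x_e = y_{{e}} is then *feasible at level k*. Its *support* is the set of arcs with x_e > 0.

This is level k of Sherali, Adams[15] applied to P. Their factors 1 − x_e add nothing, since 2.1 writes 1 − x_e as a sum of arc variables.

The three levels written out in [6] correspond to k = 1, 2, 3, with y_{I∪{e}} the flow of commodity I on arc e. The continuity, capacity and symmetry constraints of [6] follow at once from 2.3. The required flow from the source to an arc of I exists by 2.2 and the max-flow min-cut theorem, and the remainder of the commodity's flow runs from there to the sink.

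Note that y_J ≤ y_I for I ⊆ J. If |I| ≤ k and y_I > 0, put x^I_e = y_{I∪{e}}/y_I. Then x^I lies in P and equals 1 on I. Its support can only shrink as I grows.

A *two arc network* is a union of two assignments. View its arcs as the edges of a bipartite graph between tails and heads. Each component is a single edge, called a *fixed arc*, or an even cycle, called a *switch*. The two perfect matchings of a switch are its *settings*. We use three immediate facts.

- Each node is a tail of at most one switch.
- Any choice of one setting per switch, together with the fixed arcs, is an assignment.
- A point of P supported in the network equals 1 on fixed arcs. It is constant on each setting, and the two values on a switch add up to 1.

In particular, if a point of P is supported in a two arc network, then its support is itself a two arc network.

## 3. TWO ARC THEOREMS AND PROOFS

**Lemma 1:** In a two arc network, suppose that a cycle C of some assignment contains tails of q different switches. Then the network has a cycle of at least 2q nodes.

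**Proof:** Among the cycles of assignments that contain all nodes of C, take a longest one, C′. Suppose some switch has exactly one tail u on C′, and let (u,v) be the arc of C′ leaving u. Change the setting of that switch. The path along C′ from v to u remains in the new assignment, but the arc (u,v) does not. This path therefore lies on a longer cycle, a contradiction. So each of the q switches has at least two tails on C′. ∎

The next lemma is a standard insertion argument. It holds for any support.

**Lemma 2:** Let x ∈ P, and let C be a cycle in its support that has two or three nodes and is not a tour. Then the support has a longer cycle containing all nodes of C.

**Proof:** Let S be the node set of C. In the support with S deleted, let K be a strong component with no leaving arc, and let K⁻ be the set of nodes from which K can be reached.

In the full support, all arcs leaving K end in S and all arcs entering K⁻ start in S. Each of these two cuts carries at least 1. Since x is positive on C, each node of S receives less than 1 from outside S and sends less than 1 outside S. So at least two nodes of S receive an arc from K, and at least two send an arc into K⁻.

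As C has at most three arcs, it has an arc (u,v) such that u sends into K⁻ and v receives from K. Replace this arc by a path through K⁻. ∎

**Theorem 1:** If x is feasible at level k and is supported in a two arc network, then its support has a cycle of at least min(n, 2k+4) nodes.

**Proof:** Take the network to be the support. Suppose it has no tour and no cycle of 2k+4 or more nodes.

We first choose k+1 arcs on a common path. Fix a node s. Given I with |I| ≤ k and y_I > 0, follow from s the arcs on which x^I = 1. They cannot close a cycle, by 2.2 and the absence of tours. So they form a path, which ends at a tail of a switch on which x^I is fractional. No arc of I belongs to that switch.

Start with I = ∅ and repeatedly add an arc leaving the end of this path. Arcs of value 1 keep that value, so each path extends the previous one. After k additions we have a set I of k arcs. Let e* be an arc leaving the end of its path, and put J = I ∪ {e*}. Then y_J > 0, and the arcs of J lie in k+1 different switches.

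Choose an assignment in the support of x^I that contains e*. It contains every arc with x^I = 1, so its cycle C through s contains J. By Lemma 1, C contains no tail of any further switch. Thus each arc of C is fixed or lies in the same setting as an arc of J.

Let e ∈ J. The point x^{J−e} is positive on C, and equals 1 on the arcs of C outside the switch of e. If that switch had only one tail on C, less than one unit of x^{J−e} would leave the nodes of C, contrary to 2.2. So each of the k+1 switches has at least two tails on C. If the switch of e* has q tails on C, we obtain

|C| ≥ 2k + q and q ≥ 2.

By our assumption, q is 2 or 3.

Now contract the arcs with x^I = 1, which form disjoint paths. Every other arc in the support of x^I runs from the last node of such a path (possibly a single node) to the first node of one. The two paths are different, by 2.2 and the absence of tours. So x^I becomes a point of the subtour polytope on the contracted nodes, and C becomes a cycle of q nodes.

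At most two applications of Lemma 2 give a cycle that contains these q nodes and either is a tour or has at least four nodes. Undoing the contraction gives a tour, or a cycle of at least |C| + 4 − q ≥ 2k+4 nodes. This is a contradiction. ∎

We turn to the examples. Consider a digraph in which some arcs carry a label (j,b), where 1 ≤ j ≤ M and b ∈ {0,1}. For z ∈ {0,1}^M, let F(z) consist of the unlabelled arcs and the arcs with a label (j,z_j). We call the digraph a *labelled network* if every F(z) is an assignment. It is then the union of F(0,…,0) and F(1,…,1). The midpoint of these two assignments is its *centre*.

A labelled network is *m-linked* if the following holds. Whenever no arc of some F(z*) leaves a nonempty proper node set S, there are m bits such that changing any one of them in z* makes an arc leave S. The arc obtained by changing bit j has label (j, 1−z*_j). Hence, for every z,

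(3.1) |F(z) ∩ δ⁺(S)| ≥ the number of these m bits on which z differs from z*.

Inequalities that cut the corners off a cube in this way are the basic device of [5] and [7].

**Lemma 3:** If m ≥ k+2, the centre of an m-linked network is feasible at level k.

**Proof:** Choose z uniformly at random, and let y_I be the probability that I ⊆ F(z). The resulting x is the centre. If y_I = 0, then 2.3 is trivial. Otherwise x^I is the conditional expectation of F(z), so it satisfies 2.1.

If every F(z) has an arc leaving S, then 2.2 holds for S. If not, use (3.1). The condition I ⊆ F(z) fixes at most k bits and leaves the others uniform. So x^I(δ⁺(S)) ≥ (m−k)/2 ≥ 1. ∎

For N, m ≥ 2 we define a labelled network W(N,m). Its nodes are a(i,j) for 1 ≤ i ≤ N and c(i,j) for 1 ≤ i < N, with j taken modulo m. *Stage j* has the following arcs (Fig 1).

- Label (j,0): a(i,j) → c(i,j) → a(i,j+1) for all i < N, and a(N,j) → a(N,j+1).
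- Label (j,1): a(i+1,j) → c(i,j) → a(i+1,j+1) for all i < N, and a(1,j) → a(1,j+1).

```
   a(1,j) ---------------------> a(1,j+1)
           \                  /
            ---> c(1,j) ----->
           /                  \
   a(2,j) ---------------------> a(2,j+1)

        Fig 1. One stage for N = 2
```

**Theorem 2:** For every k ≥ 0 and N ≥ 2 there is a midpoint of two arc-disjoint assignments on (2N−1)(k+2) nodes that is feasible at level k. Its support is planar and has no cycle of more than 2k+4 nodes.

**Proof:** We show that W(N,m) is planar, is m-linked and has no cycle of more than 2m nodes. The theorem is then the case m = k+2, by Lemma 3.

For planarity, draw the nodes a(i,·) on the i-th of N concentric circles, and put c(i,j) between circles i and i+1.

Each F(z) consists of N cycles, the i-th of which contains all nodes a(i,·). A nonempty proper union S of these cycles contains exactly one of the cycles i and i+1, for some i. Changing any bit j moves c(i,j) from one of these two cycles to the other. The cycle that receives it has nodes both inside and outside S, so an arc leaves S. Thus the network is m-linked.

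Let C be any cycle of the network. It passes through the stages in cyclic order. For a(i,j) on C, let a(f_j(i), j+1) be the next a-node on C. The map f_j is injective, and |f_j(i) − i| ≤ 1. It could reverse the order of two indices only by exchanging i and i+1, which would use c(i,j) twice. So every f_j is increasing.

The composition of the f_j over a full turn is an increasing permutation of a finite set, hence the identity. Thus C closes after one turn and has at most 2m nodes. ∎

These networks still have long spiral paths. To remove them we use a tree arrangement, an idea from [3].

A *guard* is a digraph with four distinct nodes s, t, s′, t′ such that no arc enters s or s′ and no arc leaves t or t′. It is *closed* if it has no pair of node-disjoint paths from s to t′ and from s′ to t.

Given a guard, define *blocks* T_h, each with an entry and an exit. T_0 is a single node, which serves as both. T_h consists of a copy of the guard, two copies T′ and T″ of T_{h−1} (its *sub-blocks*), and the unlabelled arcs

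t′ → entry of T′, exit of T′ → entry of T″, exit of T″ → s′.

The entry of T_h is s and its exit is t. For h ≥ 1, let G_h be T_h with an unlabelled arc t → s added. If the guard has g nodes, then G_h has (2^h − 1)g + 2^h nodes.

**Lemma 4:** If the guard is closed, every cycle of G_h has at most 3g nodes and every path has at most 4hg nodes.

**Proof:** The *top* of a block is its outermost guard, or its single node. A path inside a block from entry to exit stays in the top. Otherwise it would leave the top at t′ and return at s′, and the guard would not be closed.

Every block except the whole has just one entering and one leaving arc. So a cycle not contained in such a block, or a path with neither end in it, meets the block only in its top.

A cycle using the added arc t → s has at most g nodes. For any other cycle, take the smallest block containing it. The cycle meets only the tops of this block and its two sub-blocks.

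A path meets only the top of the whole and the tops of sub-blocks of blocks that contain one of its ends. At most 2h−1 blocks contain an end and have sub-blocks. So the path meets at most 4h−1 tops. ∎

**Theorem 3:** For every k ≥ 0 and infinitely many n there is a midpoint of two assignments that is feasible at level k and has a planar support with no path of more than (12k+32) log₂(n/(k+2)) nodes.

**Proof:** As guard take m ≥ 2 consecutive stages of Fig 1, with s = a(1,0), t = a(1,m), s′ = a(2,0) and t′ = a(2,m). It has g = 3m+2 nodes. It is closed, because two disjoint paths cannot exchange rows within a stage. Give each stage of each guard in G_h its own bit. Drawing the sub-blocks below row 2 shows by induction that G_h is planar.

In F(z) each guard is crossed by two paths, one along each row. Row 1 of the outermost guard forms a cycle with the added arc. Every other cycle consists of row 2 of a guard and row 1, or the single node, of each of its sub-blocks. The guards thus join the cycles of F(z) into a tree.

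A nonempty proper union of these cycles therefore contains exactly one row of some guard. As in Theorem 2, changing any of the m bits of that guard makes an arc leave the union. So G_h is m-linked.

Take m = k+2 and apply Lemmas 3 and 4. Since n ≥ 2^{h−1}(3k+8), we have h ≤ log₂(n/(k+2)). ∎

Conversely, the support of a point of P is strongly connected. If its outdegrees are at most two, breadth-first search gives a path of at least log₂ n nodes.

We next add the constraints of Lasserre[12]. For a polynomial p in the arc variables, let y(p) be obtained by replacing each monomial by y_I, where I is the set of its arcs. The constraints are y(p²) ≥ 0 and y(p²ℓ) ≥ 0 for each inequality ℓ ≥ 0 defining P, whenever the product has degree at most k+1. The cube with its corners cut off is studied under such constraints by Kurpisz[11]. We give a direct estimate.

**Theorem 4:** If m ≥ k + 2 + √(6k), the centre of an m-linked network is feasible at level k with these constraints added. Hence there are arbitrarily large feasible midpoints of two assignments whose support has no cycle of more than 2k + 4 + 2⌈√(6k)⌉ nodes.

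**Proof:** Use the solution of Lemma 3. It comes from a probability distribution on assignments, so only the inequalities 2.2 for sets S as in (3.1) need checking.

Let d = ⌊k/2⌋ and let p have degree at most d. Fix all bits except the m bits in (3.1). For these put σ_j = 1 if z_j = z*_j, and σ_j = −1 otherwise. Then |F(z) ∩ δ⁺(S)| ≥ (m − Σσ_j)/2. It suffices to prove E[p² Σσ_j] ≤ (m−2) E[p²].

As F(z) is affine in z, we can write p(F(z)) = Σ_{|U|≤d} p_U ∏_{j∈U} σ_j. Let α_i = (Σ_{|U|=i} p_U²)^{1/2}, so that E[p²] = Σα_i². The Cauchy–Schwarz inequality gives

$$E\Big[p^2\sum_j\sigma_j\Big]=2\sum_U\sum_{j\notin U}p_U\,p_{U\cup\{j\}}\le 2\sum_{i<d}\sqrt{(m-i)(i+1)}\;\alpha_i\alpha_{i+1}\le 2\sqrt{d(m+1-d)}\;E[p^2].$$

Write m = k+2+r, so that r² ≥ 6k. Then 4d(m+1−d) ≤ k(k+6+2r) ≤ (k+r)² = (m−2)², as required. The last assertion follows from the networks W(N,m). ∎

**Theorem 5:** Let k ≥ 1 and n ≤ 3k+5. If x is feasible at level k and is supported in a two arc network, then its support contains a tour. For every k ≥ 0 and n ≥ 3k+6 this conclusion can fail.

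**Proof:** W(2,k+2) has 3k+6 nodes and no tour. Replacing one node by a path of unlabelled arcs keeps it (k+2)-linked and gives every larger n.

For the first statement, take the network to be the support. Call a switch *small* if it has two tails and *large* otherwise. Suppose settings are chosen for all large switches. Let H consist of these settings, the fixed arcs and all arcs of small switches.

If H is connected, it contains a tour. Indeed, if an assignment in H has several cycles, some small switch has its tails on different cycles, and changing its setting merges them.

Since n ≤ 3k+5, there are at most k+1 large switches. If there are at most k, use 2.3 repeatedly to choose I with y_I > 0 and one arc in each of them. The corresponding H contains the support of x^I, so it is connected.

If there are k+1, one of them has at most four tails, because 5(k+1) > 3k+5. Choose I in the same way for the other k. Let H_0 and H_1 correspond to the two settings of the remaining switch, and suppose both are disconnected.

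In the support of x^I, only arcs of setting 1−b can leave a component of H_b. So both settings have values strictly between 0 and 1, and by 2.2 at least two such arcs leave each component. It follows that the switch has four tails, each H_b has two components, and all four arcs of setting 1−b run between them.

Write the two settings as (u_i,v_i) and (u_i,v_{i+1}), with i taken modulo 4. Then u_i and v_j are in the same component of H_0 exactly when i−j is even, and of H_1 exactly when i−j is odd. But deleting the arcs of this switch from an assignment in H_0 leaves a path, possibly a single node, from some v_j to some u_i. That path lies in both H_0 and H_1, a contradiction. ∎

## 4. THEOREMS AND PROOFS FOR ARBITRARY FORMULATIONS

Both theorems of this section use a guard that encodes a system of Boolean constraints. Its cells are a small version of the switch of Fortune, Hopcroft, Wyllie[9] (see also [3]), and its tracks also follow [9].

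The usual clause gadgets block a path when a clause is false. They do not suit a labelled network, where every z must give an assignment. We instead let a false constraint turn the path back, using the following consequence of Barrington[2].

*For each Boolean function φ of at most ρ bits there is a program of instructions (j_l, π_l⁰, π_l¹), l = 1,…,L, with L bounded in terms of ρ and each π_l^b a permutation of {1,…,5}. Applying in turn the permutations π_l^b with b = z_{j_l} gives the cycle (1 2 3 4 5) if φ(z) holds, and the identity otherwise.*

**Lemma 5:** Fix ρ. Given c ≥ 1 constraints, each on at most ρ of the bits z_1,…,z_M, one can construct in polynomial time a guard with O(M+c) nodes, in which every label (j,b) occurs, such that:

(a) Every F(z) becomes an assignment when the arcs t → s and t′ → s′ are added.

(b) If z satisfies all constraints, F(z) consists of two disjoint paths, from s to t′ and from s′ to t, that cover the guard.

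(c) Every pair of disjoint paths from s to t′ and from s′ to t equals F(z) for some z satisfying all constraints.

**Proof:** Take a program for each constraint. Add instructions with two identity permutations until every bit is read.

*Cells.* There is a chain of cells i = 1,…,H, each belonging to one bit. Cell i has six nodes of its own, p^b, u^b, w^b for b = 0, 1. It is attached to the chain nodes f_{i−1}, r_{i−1}, f_i, r_i. If the cell belongs to bit j, the following arcs have label (j,b):

(4.1) f_{i−1} → p^b → u^{1−b} → f_i,  r_i → w^{1−b} → p^{1−b} → r_{i−1},  u^b → w^b.

The last arc is *pass b* of the cell. Below, u^b receives one more entering arc and w^b one more leaving arc, both labelled (j,b).

*Programs.* A program of length L has nodes v(l,a) for 0 ≤ l ≤ L and 1 ≤ a ≤ 5. For each l ≥ 1, each a and each b, take a new cell belonging to bit j_l. Join v(l−1,a) to v(l,π_l^b(a)) through its pass b. These are all the cells. Add unlabelled arcs v(L,a) → v(0,a) for a = 3, 4, 5.

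*Tracks.* Take nodes o_0,…,o_M. For each (j,b), join o_{j−1} to o_j by a path, *track (j,b)*. It runs directly from pass to pass through pass b of all those cells of bit j whose pass 1−b is used in a program.

*Connections.* Add the following unlabelled arcs:

- f_H → o_0;
- o_M → v(0,1) and v(L,1) → r_H, for the first program;
- for consecutive programs, an arc from v(L,2) of the earlier to v(0,1) of the later, and one from v(L,1) of the later to v(0,2) of the earlier.

Put s = f_0 and t = r_0. Let s′ = v(0,2) and t′ = v(L,2) in the last program.

Statement (a) follows by counting the arcs at each node. In F(z), the path from s runs through the f_i and the tracks (j,z_j) to the first program. The program of a true constraint leads from v(0,1) to v(L,2). It also leads from v(0,2), through all its remaining nodes, to v(L,1). This proves (b). The program of a false constraint leads from v(0,1) to v(L,1). So if some constraint is false, the path from s turns back at the first one and reaches r_H without visiting t′.

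For (c), let D and U be disjoint paths from s to t′ and from s′ to t. Follow D forwards and U backwards, and suppose they have reached f_{i−1} and r_{i−1}. Then D goes to some p^b, and U must come from p^{1−b}.

The successors of p^b are r_{i−1} and u^{1−b}, so D goes to u^{1−b}. The predecessors of p^{1−b} are f_{i−1} and w^{1−b}, so U comes from w^{1−b}. Neither path can use the arc u^{1−b} → w^{1−b}. Hence D goes to f_i and U comes from r_i. Call b the *state* of the cell.

By induction every cell has a state b, and only its nodes u^b and w^b remain free. The rest of D and U can use the cell only by crossing pass b.

Next D takes one track (j,z_j) for each j, and this defines z. The cells on that track have state z_j, which blocks every program pass labelled (j,1−z_j). So within the programs D and U follow F(z). Since D reaches t′, all constraints hold. By (b), the two paths then cross every program pass labelled (j,z_j). Thus every cell of bit j has state z_j, and D ∪ U = F(z). ∎

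**Theorem 6:** Consider digraphs on n nodes given as the union of two arc-disjoint assignments.

(i) For each ε > 0 it is NP-hard to distinguish those that are a union of two tours from those with no path of more than n^ε nodes.

(ii) Let f(n) → ∞. Unless the exponential time hypothesis fails, no polynomial algorithm distinguishes those that are a union of two tours from those with no cycle of more than f(n) log n nodes.

**Proof:** Take a 3-SAT formula with σ variables and clauses in total. Introduce one new bit. For each clause, require that its three literals and the new bit are not all equal. This system is satisfiable exactly when the formula is, and the complement of a solution is a solution.

Build the guard of Lemma 5, with g = O(σ) nodes, and form the labelled network G_h. If z is a solution, using z in all guards gives a tour. So does its complement, and the two tours together use every arc. If there is no solution, the guard is closed and Lemma 4 applies.

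Contract the unlabelled arcs. Each labelled arc has an end among the six nodes of a cell, and these nodes lie on no unlabelled arc, so no loops arise. We obtain a union of two arc-disjoint assignments on n nodes, where 2^h ≤ n ≤ 2^h(g+1). Tours are preserved, and the bounds of Lemma 4 still hold.

For (i), take h = ⌈(2/ε) log₂ g⌉. The size is polynomial, and 4hg ≤ g² ≤ n^ε for large g.

For (ii), fix δ > 0 and take h = ⌈δσ⌉. Then 3g ≤ f(n) log n for large σ. An algorithm with running time n^a would decide the formula in time 2^{aδσ} times a polynomial. As δ is arbitrary, this contradicts the hypothesis, by the sparsification lemma of Impagliazzo, Paturi, Zane[10]. ∎

A convex set has *size at most q* if it is an affine image of the solution set of linear equations together with either q linear inequalities or one semidefinite constraint of order q. We use Main Theorem 2 of Pelleriti, Pokutta[13], with their parameters Δ = 1/4 and η = 1/8.

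*For some constant Λ and all large ν there is a binary matrix R with μ = Λν rows, 3ν columns and three ones per row, and there is a vector b, with the following properties. Every binary vector violates more than μ/4 equations of the system modulo 2 with matrix R and right-hand side b. Every linear or semidefinite formulation that certifies at least μ/8 violated equations for all right-hand sides in b + Im R has size 2^{Ω(ν)}.*

A formulation here has a fixed point for each binary vector. For each right-hand side it has an affine function whose value at these points is the number of violated equations. It certifies a bound if that function satisfies the bound on the whole feasible set.

Let Z = {(ζ, Rζ mod 2) : ζ ∈ {0,1}^{3ν}}, and let Π be the convex hull of Z. For each right-hand side, the number of violated equations is an affine function of the last μ coordinates, with coefficients ±1. Therefore:

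(4.2) Any set that contains Π and lies within distance 1/8 of Π in the maximum norm has size 2^{Ω(ν)}.

**Theorem 7:** There is κ > 0 such that the following holds for all large n. If a convex set Q of size at most 2^{κn} contains all tours on n nodes, then it contains a midpoint of two assignments that is not a convex combination of tours.

**Proof:** Suppose Q contains all tours and no such midpoint. We obtain from Q a set as in (4.2).

*Encoding.* Represent each coordinate i of Z by a group of 240 bits, and let M be the total number of bits. For w ∈ [0,1]^M put

π(w)_i = (sum of w over group i − 120)/40.

Call z ∈ {0,1}^M *valid* if π(z) is within 1/40 of a point of Z. Thus each group sum must be 119, 120 or 121, which encodes 0, or 159, 160 or 161, which encodes 1. The encoded values must satisfy μ equations on four coordinates each. So validity is a system of O(ν) constraints, each on at most 960 bits. Let K be the convex hull of the valid vectors.

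Apply Lemma 5 and add the arcs t → s and t′ → s′. Choose ν proportional to n, and subdivide the last arc to obtain exactly n nodes. Every tour of this network uses the added arcs. By Lemma 5, its tours are therefore exactly the F(z) with z valid.

The map F extends to an injective affine map on [0,1]^M. The convex set

Q₀ = {w ∈ [0,1]^M : F(w) ∈ Q}

contains K. If ξ ∈ Q₀ has all entries in {1/2, 1}, then F(ξ) is a midpoint of two assignments. By assumption it is a convex combination of tours. These tours lie in the network, so ξ ∈ K.

Let Q₁ be the set of π(w) over all w ∈ Q₀ such that the first 80 entries of each group equal 1 and 0 ≤ π(w) ≤ 1. It contains Z, and hence Π. Its size exceeds that of Q by at most O(n). It remains to show that Q₁ lies within 1/8 of Π.

*Rounding.* Take such a w and put γ = π(w). Let β be a nearest point of Π, at distance D. Choose integers 0 ≤ u_i ≤ 80 with

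|u_i/80 − (3β_i + γ_i)/4| ≤ 1/160.

Let ξ equal 1 on the first u_i entries of each group i, and 1/2 elsewhere. Then π(ξ)_i = u_i/80. Put v = (4ξ − w)/3. In group i the first u_i entries of v equal 1, and the others lie in [1/3, 2/3]. Also |π(v)_i − β_i| ≤ 1/120.

We claim that v ∈ K. Write β = Σ λ_θ θ as a convex combination of points θ ∈ Z. Obtain v^θ from v by adding 40(θ_i − β_i)/(240 − u_i) to each of the last 240 − u_i entries of group i. Entries change by at most 1/4, so v^θ ∈ [0,1]^M. Moreover v = Σ λ_θ v^θ.

The sum of v^θ over group i is within 1 of 120 + 40θ_i. The points of the cube that satisfy these integer bounds on the group sums form a polytope with integer vertices, and those vertices are valid. Hence every v^θ lies in K, and so does v.

Now ξ = (w + 3v)/4 lies in Q₀, and therefore in K. So π(ξ) is within 1/40 of Π, and (3β+γ)/4 is within 1/40 + 1/160 = 1/32 of Π. This point is at distance 3D/4 from γ. Thus D ≤ 3D/4 + 1/32, that is, D ≤ 1/8.

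By (4.2), Q has size 2^{Ω(n)}. ∎

The exponent has the right order, since dynamic programming over node sets gives an exact linear formulation of size 2^{O(n)}.

## 5. APPLICATIONS

**I. A twelve node problem**

The network W(2,4) consists of four copies of Fig 1 closed into a ring. For a set I of its arcs, put y_I = 0 if I contains opposite labels. Otherwise put y_I = 2^{−r}, where r is the number of stages that I meets. This is a level 2 solution whose point x is the midpoint of two assignments. The longest cycle has 8 of the 12 nodes.

This refutes the claim in the introduction of [6]. By Theorem 5, no smaller two arc network without a tour is feasible at level 2. The network W(2,5), with 15 nodes, plays the same role at level 3.

Theorems 5 and 9 of [6] can also be read as assuming that all the commodity flows together are a mixture of two or three assignments. Our examples do not contradict that reading. They show that this assumption does not follow from the corresponding one about x. In W(2,4), the point x mixes two assignments while y mixes sixteen.

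**II. Testing a network for a tour**

In [6] the Petersen graph is shown to have no tour by proving the formulation infeasible on its arcs. For two arc networks on n ≥ 6 nodes, Theorem 5 shows that the least level at which this test is always correct is exactly ⌊n/3⌋ − 1.

## 6. CONCLUSIONS

On large unions of two assignments, each further level of commodities adds exactly two nodes to the guaranteed cycle. The networks that attain this bound are planar, and semidefinite constraints do not change the leading term.

Two questions remain open here. For arbitrary supports we can prove only a cycle of min(n, k+4) nodes, by conditioning on a path of k arcs, contracting it and applying Lemma 2. We do not know whether Theorem 1 extends to three or more assignments. For paths, Theorem 3 is of optimal order for fixed k, but we have not determined the correct dependence on k.
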